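# A Short Proof of the Cube-Root Barrier for the Last Iterate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems with finite-variance noise, no deterministic stepsize schedule guarantees that the last iterate of stochastic gradient descent (SGD) converges almost surely at a rate $t^{-r}$ with $r>1/3$. We give a short proof of this recent theorem at full strength: the schedule is an arbitrary positive sequence, the problem is one-dimensional, the noise is i.i.d., and the rate fails with probability one. The proof tests one series. If the series diverges, the second Borel–Cantelli lemma shows that the schedule fails on a quadratic with Pareto noise. If it converges, Hölder's inequality shows that the schedule fails on a flat objective without noise. We also include a proof of the matching upper bound.

## 1 Introduction

A run of stochastic gradient descent (Robbins & Monro, 1951) produces one trajectory, and an almost-sure rate describes how fast the error decays along it. For smooth convex objectives under the ABC moment condition of Khaled & Richtárik (2023), Liu & Yuan (2022, 2024) showed that the last iterate can attain every exponent below $1/3$. Anonymous (2026) proved that no deterministic schedule guarantees a larger exponent, even in one dimension with i.i.d. noise. Ou et al. (2026) obtained a closely related bound in two dimensions.

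For power-law stepsizes the barrier is easy to explain: long steps amplify rare shocks, and short steps stall on flat objectives. The difficulty lies in irregular schedules, which both earlier proofs handle with constructions spread over infinitely many scales. This suggests a question:

> *Can one elementary test identify a hard instance for every schedule, however irregular?*

We show that the convergence of $\sum_t (t^{r/2}\alpha_t)^\nu$, for a suitable $\nu>2$, is such a test.

1. **Divergence leads to recurrent shocks.** With Pareto noise of index $\nu$, the noise increments are almost surely not $O(t^{-r/2})$. On a quadratic, the error is then not $O(t^{-r})$.
2. **Convergence leads to slow progress.** Gradient descent on $|x|^m$ multiplies the iterate by a factor $1-u_t$ at each step. For large $m$, an error of order $t^{-r}$ would make $\sum_t u_t$ finite, and then the iterate could not tend to zero.

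Neither case requires solving the recursion or estimating partial sums of the stepsizes.

**Related work and positioning.** The statements in Section 2 are those of Anonymous (2026), and so is the plan of pairing a noisy quadratic with a noiseless power function. That proof divides schedules into three classes by a counting function. It builds a shock law from the schedule, applies a conditional Borel–Cantelli lemma, bounds cumulative stepsizes by sorting and dyadic summation, and tracks a negative power of the iterate. Our contribution is a proof of the lower bound that needs none of these steps.

Ou et al. (2026, Theorem 3.1(ii)) exclude the rates $t^{-1/3}(\log t)^{-\varepsilon}$, $\varepsilon>0$, for bounded predictable stepsizes on one two-dimensional instance. Their result is finer on the logarithmic scale and allows adaptivity, but its statement covers neither dimension one nor unbounded schedules. Their construction couples infinitely many flat regions with a multiscale noise law, and their argument splits according to whether conditional shock probabilities are summable. Our test is an explicit version of that split. Two observations used in Lemma 3.1 also appear in their Section 3.1: a shock on a quadratic is visible at the current or the next iterate, and a small gradient cancels at most half of a noise term that is bounded away from zero.

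For convergence without rates, the link between noise moments and summable powers of the stepsizes appears in Jin et al. (2025) and Nguyen et al. (2026). Our upper-bound proof follows the weighted supermartingale method of Liu & Yuan (2022, 2024), with the weights of Anonymous (2026). We include it for completeness and claim no novelty for it.

## 2 Problem Setup and Main Results

A *schedule* is a deterministic sequence $\alpha=(\alpha_t)_{t\ge0}$ of positive numbers. Let $f:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, minimum value $f^*$, and nonempty set of minimizers $S$. SGD is the recursion

$$x_{t+1}=x_t-\alpha_tg_t. \tag{1}$$

It runs on a filtered probability space, with $x_t$ measurable for $\mathcal F_t$, $g_t$ measurable for $\mathcal F_{t+1}$, and $\mathbb E\|x_0\|^2<\infty$. Put $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $F_t:=f(x_t)-f^*$. An instance is *admissible* if there are constants $A,B,C\ge0$ with

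$$\mathbb E_tg_t=\nabla f(x_t),\qquad \mathbb E_t\|g_t\|^2\le AF_t+B\|\nabla f(x_t)\|^2+C. \tag{2}$$

**Asymptotic notation.** Limits are taken as $t\to\infty$, and constants in $O(\cdot)$ may depend on the sample path. For positive sequences, $a_t\asymp b_t$ means that $a_t=O(b_t)$ and $b_t=O(a_t)$. A schedule *guarantees the exponent* $q>0$ if $(t+1)^qF_t\to0$ almost surely on every admissible instance. Let $\rho_{\mathrm{a.s.}}$ be the supremum of the exponents guaranteed by some schedule.

**Theorem 2.1 (Upper bound for power-law schedules).** *Let $\alpha_t\asymp t^{-p}$ with $1/2<p<1$. Then $\alpha$ guarantees every exponent $q>0$ satisfying $q\le1-p$ and $q<2p-1$. On every admissible instance, $x_t$ also converges almost surely to a random point of $S$.*

The main theorem is the converse, which assumes no regularity of the schedule.

**Theorem 2.2 (Cube-root barrier).** *For every schedule $\alpha$ and every $r>1/3$, one can find*

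- *a convex $C^1$ function $f:\mathbb R\to\mathbb R$ such that $f'$ is $1$-Lipschitz and $f(0)=\min f=0$, and*
- *an oracle $g(x,Z)$ such that $\mathbb Eg(x,Z)=f'(x)$ and $\mathbb E|g(x,Z)|^2\le|f'(x)|^2+1$ for all $x\in\mathbb R$,*

*for which the iterates $x_0=1/2$, $x_{t+1}=x_t-\alpha_tg(x_t,Z_t)$, driven by i.i.d. copies $Z_t$ of $Z$, satisfy*

$$\limsup_{t\to\infty}\,(t+1)^rf(x_t)=+\infty\quad\text{almost surely}. \tag{3}$$

With $\mathcal F_t$ generated by $Z_0,\dots,Z_{t-1}$ and the null sets, these instances are admissible with $L=1$, $A=0$, $B=1$, $C=1$. The two bounds therefore match.

**Corollary 2.3 (Optimal exponents).** *We have $\rho_{\mathrm{a.s.}}=1/3$. If $\alpha_t\asymp t^{-p}$ with $1/2<p<1$, the exponents guaranteed by $\alpha$ have supremum $\min\{1-p,2p-1\}$.*

**Proposition 2.4 (Logarithmically corrected schedule).** *Let $\delta,\eta>0$ and $\ell(t):=[\log t\,(\log\log t)^{1+\delta}]^{1/3}$. If $\alpha_t=\eta t^{-2/3}/\ell(t)$ for all large $t$, then $F_t=o(t^{-1/3}\ell(t))$ almost surely on every admissible instance.*

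Section 3.2 contains the entire proof of Theorem 2.2. Theorem 2.1 and Proposition 2.4 are proved in Appendix B, and Corollary 2.3 in Appendix C.

## 3 Proof Overview

We outline the upper bound first. The lower bound is short enough to give in full.

### 3.1 Upper bound: weighting the objective gap

Telescoping the expected squared distance to a minimizer gives $\sum_t\alpha_t\mathbb EF_t<\infty$. Now multiply the gap by a weight $b_t$ whose increments are $O(\alpha_t)$. In one step, the growth of the weight adds $O(\alpha_tF_t)$ to $b_tF_t$, and the noise adds $O(b_{t+1}\alpha_t^2)$ in expectation. If the latter terms are summable, $b_tF_t$ converges almost surely. If also $\sum_t\alpha_t/b_t=\infty$, the limit must be zero. For $b_t=(t+1)^q$, these requirements are the two inequalities in Theorem 2.1.

### 3.2 Lower bound: one series, two instances

For $r>0$, say that a schedule *fails at rate $r$* if (3) holds for some objective and oracle of the kind described in Theorem 2.2. Write

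$$w_t:=(t+1)^{r/2}\alpha_t .$$

The only probabilistic tool is the second Borel–Cantelli lemma: if independent events have probabilities with infinite sum, then almost surely infinitely many of them occur.

**Lemma 3.1 (Recurrent shocks).** *Let $r>0$. If $\sum_tw_t^\nu=\infty$ for some $\nu>2$, then $\alpha$ fails at rate $r$.*

*Proof.* Take $f(x)=x^2/2$ and $g(x,Z)=x+Z$, where $Z$ is symmetric with the Pareto tail

$$\mathbb P(|Z|\ge y)=\min\{1,(c/y)^\nu\}\quad(y>0),\qquad c:=\sqrt{1-2/\nu}.$$

Then $|Z|\ge c$, $\mathbb EZ=0$, and $\mathbb EZ^2=c^2\nu/(\nu-2)=1$, so the oracle has the required moments. For each integer $K\ge1$,

$$\sum_t\mathbb P(w_t|Z_t|\ge K)=\sum_t\min\{1,(cw_t/K)^\nu\}=\infty,$$

because a divergent nonnegative series still diverges when its terms are capped at $1$. By Borel–Cantelli, the sequence $w_t|Z_t|$ is almost surely unbounded.

Consider a path on which $f(x_t)=O(t^{-r})$, that is, $x_t=O(t^{-r/2})$. For large $t$ we have $|x_t|\le c/2\le|Z_t|/2$, and hence

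$$\tfrac12\alpha_t|Z_t|\le\alpha_t|x_t+Z_t|=|x_{t+1}-x_t|=O(t^{-r/2}).$$

Thus $w_t|Z_t|$ is bounded on this path. Such paths form a null set, which proves (3). □

**Lemma 3.2 (Slow progress).** *Let $0<s<r$. If $\alpha$ is bounded and $\sum_t(t+1)^{-s}\alpha_t<\infty$, then $\alpha$ fails at rate $r$.*

*Proof.* Choose an integer $m\ge3$ with $r(m-2)/m\ge s$, and set

$$\lambda:=\frac1{\max\{m,\sup_t\alpha_t\}},\qquad f(x):=\lambda\int_0^{|x|}\min\{y,1\}^{m-1}\,dy .$$

The derivative $f'(x)=\lambda\operatorname{sgn}(x)\min\{|x|,1\}^{m-1}$ is nondecreasing and has Lipschitz constant $\lambda(m-1)\le1$. Also $f(0)=\min f=0$, so $f$ has the required properties. Use the exact oracle $g(x,Z)=f'(x)$. Since $x_0=1/2$ and $\lambda\alpha_t\le1$, induction gives

$$0<x_t\le\tfrac12,\qquad x_{t+1}=(1-u_t)x_t,\qquad u_t:=\lambda\alpha_tx_t^{m-2}\in(0,\tfrac12].$$

Suppose that $f(x_t)=\lambda x_t^m/m$ is $O(t^{-r})$. Then $x_t\to0$ and $x_t^{m-2}=O(t^{-s})$, so $U:=\sum_tu_t$ is finite by hypothesis. But $1-u\ge e^{-2u}$ on $[0,1/2]$, so for every $t$,

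$$x_t=\tfrac12\prod_{j<t}(1-u_j)\ge\tfrac12e^{-2U}>0.$$

This contradicts $x_t\to0$ and proves (3). □

*Proof of Theorem 2.2.* The assumption $r>1/3$ says exactly that $r+r/2+1/2>1$. We can therefore choose $s\in(0,r)$ and $\nu>2$ with

$$s+\frac r2+\frac1\nu>1. \tag{4}$$

If $\sum_tw_t^\nu=\infty$, Lemma 3.1 applies. Otherwise $\alpha_t\le w_t\to0$, so $\alpha$ is bounded. Hölder's inequality with $1/\nu+1/\nu'=1$ then gives

$$\sum_t(t+1)^{-s}\alpha_t=\sum_tw_t\,(t+1)^{-(s+r/2)}\le\Big(\sum_tw_t^\nu\Big)^{1/\nu}\Big(\sum_t(t+1)^{-(s+r/2)\nu'}\Big)^{1/\nu'}.$$

The right side is finite because $(s+r/2)\nu'>1$ by (4). Hence Lemma 3.2 applies. □

## 4 Further Discussions

### 4.1 What the strict inequality saves

The counting function of Anonymous (2026) tests whether $\#\{t:w_t\ge\varepsilon\}=O(\varepsilon^{-2})$ as $\varepsilon\to0$, that is, whether $(w_t)$ lies in weak $\ell^2$. The strict inequality $r>1/3$ leaves room to test membership in $\ell^\nu$ instead. This choice, together with the two contradiction arguments above, accounts for the following replacements.

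| Step in Anonymous (2026) | Replacement |
|---|---|
| Reduction to $r<1$ and a counting trichotomy | Convergence or divergence of one series |
| Two shock laws, one built from the schedule (Lemmas E.1, E.2) | One Pareto law, depending only on $r$ |
| Predictable signs and conditional Borel–Cantelli (Lemma A.5, Proposition E.3) | A bound on increments, and independent events |
| Sorting and dyadic summation (Lemmas E.4, E.5) | Hölder's inequality |
| Estimates for $x_t^{-(m-2)}$ (Lemma E.7, Proposition E.8) | Positivity of a convergent product |

Because it uses this slack, the argument does not recover the logarithmic refinement of Ou et al. (2026).

### 4.2 The role of the noise moments

Let $k\ge2$ and $r>2(k-1)/(3k)$. Then $3r/2+1/k>1$, so (4) can be met with $\nu>k$, and the Pareto law has a finite $k$th moment. For such $r$, the same proof gives Theorem 2.2 with additive noise satisfying $\mathbb E|Z|^k<\infty$. The threshold is below $1/2$ when $k<4$. We do not prove a matching upper bound for $k>2$.

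Faster rates are known when the shocks are suppressed. Li et al. (2026) reach the exponent $1/2$ under sub-Gaussian noise, and Peng et al. (2026) reach $2/5$ under bounded variance by clipping the gradients, both up to logarithmic factors.

## 5 Conclusion

A schedule that achieves the rate $t^{-r}$ on all noisy quadratics must have $(t^{r/2}\alpha_t)\in\ell^\nu$ for every $\nu>2$. To achieve it on flat objectives as well, the schedule must have $\sum_t(t+1)^{-s}\alpha_t=\infty$ for every $s\in(0,r)$. By Hölder's inequality, these requirements are incompatible when $r>1/3$.

## A Preliminary Results

The two standard facts below are needed only for the upper bounds. The first is a special case of the theorem of Robbins & Siegmund (1971).

**Lemma A.1 (Summable drift).** *Let $Y_t,V_t\ge0$ be adapted and integrable, with $\sum_t\mathbb EV_t<\infty$. If $\mathbb E_tY_{t+1}\le Y_t+V_t$ for all $t\ge T$, where $T$ is deterministic, then $Y_t$ has a finite limit almost surely.*

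*Proof.* The process $Y_t-\sum_{T\le j<t}V_j$, $t\ge T$, is a supermartingale bounded below by the integrable variable $-\sum_jV_j$. Doob's convergence theorem gives it a finite limit almost surely. Since $\sum_jV_j<\infty$ almost surely, $Y_t$ converges too. □

**Lemma A.2 (One-step bounds).** *On an admissible instance, let $z\in S$, $R_t:=\|x_t-z\|^2$, and $D:=A+2BL$. Then $R_t$ is integrable, $F_t\le LR_t/2$, and*

$$\mathbb E_tR_{t+1}\le R_t-(2-D\alpha_t)\alpha_tF_t+C\alpha_t^2, \tag{5}$$

$$\mathbb E_tF_{t+1}\le F_t+\tfrac L2\alpha_t^2(DF_t+C). \tag{6}$$

*Proof.* Smoothness gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{7}$$

The choice $(x,y)=(z,x_t)$ yields $F_t\le LR_t/2$. The choice $(x,y)=(x_t,x_t-\nabla f(x_t)/L)$ yields $\|\nabla f(x_t)\|^2\le2LF_t$, so (2) implies $\mathbb E_t\|g_t\|^2\le DF_t+C$. By these bounds and induction on (1), every $x_t$ and $g_t$ is square-integrable.

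For (5), expand $\|x_t-z-\alpha_tg_t\|^2$, apply $\mathbb E_t$, and use the convexity bound $\langle\nabla f(x_t),x_t-z\rangle\ge F_t$. For (6), take $(x,y)=(x_t,x_{t+1})$ in (7). The linear term has conditional mean $-\alpha_t\|\nabla f(x_t)\|^2\le0$. □

## B Proofs of Theorem 2.1 and Proposition 2.4

**Lemma B.1 (Rate criterion).** *Let $b_t>0$ be deterministic with $b_t\to\infty$. Assume that, for some constant $K>0$,*

$$b_{t+1}-b_t\le K\alpha_t\ \text{ for large }t,\qquad\sum_tb_{t+1}\alpha_t^2<\infty,\qquad\sum_t\frac{\alpha_t}{b_t}=\infty. \tag{8}$$

*Then on every admissible instance, almost surely, $b_tF_t\to0$ and $x_t$ converges to a point of $S$.*

*Proof.* The assumptions give $\sum_t\alpha_t^2<\infty$, so $D\alpha_t\le1$ for large $t$. For such $t$, (5) implies

$$\mathbb E_tR_{t+1}\le R_t-\alpha_tF_t+C\alpha_t^2. \tag{9}$$

Taking expectations and telescoping, we get $\sum_t\alpha_t\mathbb EF_t<\infty$ and $\sup_t\mathbb ER_t<\infty$. In particular $\sup_t\mathbb EF_t<\infty$. By (6), for large $t$,

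$$\mathbb E_t[b_{t+1}F_{t+1}]\le b_tF_t+V_t,\qquad V_t:=K\alpha_tF_t+\tfrac L2b_{t+1}\alpha_t^2(DF_t+C).$$

The preceding bounds and (8) give $\sum_t\mathbb EV_t<\infty$, so $b_tF_t$ converges almost surely by Lemma A.1. The limit is zero, because $\sum_t(\alpha_t/b_t)\,b_tF_t=\sum_t\alpha_tF_t$ is almost surely finite while $\sum_t\alpha_t/b_t=\infty$.

For the iterates, let $Q$ be a countable dense subset of $S$. By (9) and Lemma A.1, almost surely $\|x_t-z\|$ converges for all $z\in Q$. Then $(x_t)$ is bounded and has a cluster point $\bar x$, which lies in $S$ since $F_t\to0$. For each $z\in Q$, the limit of $\|x_t-z\|$ must equal $\|\bar x-z\|$. Hence $\limsup_t\|x_t-\bar x\|\le2\|\bar x-z\|$, and letting $z\to\bar x$ within $Q$ shows that $x_t\to\bar x$. □

*Proof of Theorem 2.1.* Take $b_t=(t+1)^q$. Then

$$b_{t+1}-b_t\asymp t^{q-1},\qquad b_{t+1}\alpha_t^2\asymp t^{q-2p},\qquad\alpha_t/b_t\asymp t^{-p-q}.$$

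The first and third conditions in (8) follow from $q\le1-p$, and the second from $q<2p-1$. Apply Lemma B.1. □

*Proof of Proposition 2.4.* Take $b_t=t^{1/3}/\ell(t)$ for $t\ge3$, and $b_t=1$ before that. Since $\ell$ is increasing on $[3,\infty)$, for large $t$ we have

$$b_{t+1}-b_t\le\frac{(t+1)^{1/3}-t^{1/3}}{\ell(t)}\le\frac{\alpha_t}{3\eta},\qquad b_{t+1}\alpha_t^2=O\Big(\frac1{t\log t\,(\log\log t)^{1+\delta}}\Big),\qquad\frac{\alpha_t}{b_t}=\frac\eta t.$$

Thus (8) holds, and Lemma B.1 gives the claim. □

## C Proof of Corollary 2.3

By Theorem 2.1, the schedule $(t+1)^{-2/3}$ guarantees every exponent below $1/3$. Theorem 2.2 excludes all exponents above $1/3$, so $\rho_{\mathrm{a.s.}}=1/3$.

Now let $\alpha_t\asymp t^{-p}$. Theorem 2.1 gives every exponent below $\min\{1-p,2p-1\}$. Any $r$ above this minimum falls under at least one of two cases.

- If $r>2p-1$, then $w_t\asymp t^{-(p-r/2)}$ with $p-r/2<1/2$. Hence $\sum_tw_t^\nu=\infty$ for some $\nu>2$, and Lemma 3.1 applies.
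- If $r>1-p$, choose $s\in(1-p,r)$. The schedule is bounded and $\sum_t(t+1)^{-s}\alpha_t<\infty$, so Lemma 3.2 applies.

In either case, $\alpha$ does not guarantee the exponent $r$. □
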